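# Draft, Probe and Extrapolate: A Sublinear Convergence Guarantee for Absorbing Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing discrete diffusion models predict all masked tokens with one network evaluation, yet their guarantees for general data require about as many evaluations as there are tokens. Liang, Huang, Lai, Shroff and Liang showed that an accurate, bounded score estimate gives KL error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps. Later work reduced this to $d$, and showed that a nearly linear number is necessary without boundedness. We show that boundedness allows polynomially fewer. Suppose that every normalized token prediction is at least $\gamma$, and that the score entropy error is at most $\varepsilon_{\rm score}\le\varepsilon/6$. For every data distribution, our sampler reaches KL error $\varepsilon$ with

$$\big(\gamma^{-1}\log(2d/\varepsilon)\big)^{O(1)}\Big(d^{9/10}+d\,\frac{\varepsilon_{\rm score}}{\varepsilon}\Big)$$

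expected score evaluations and no early-stopping bias. We also prove an $\Omega(d\,\varepsilon_{\rm score}/\varepsilon)$ lower bound for all samplers, already for binary data and $\gamma=1/4$. The guarantee is therefore optimal up to logarithms when $\varepsilon_{\rm score}/\varepsilon\ge d^{-1/10}$. The main tools are a correction step that follows an extrapolation of the model away from its parallel draft, and an inequality that lets a draft of $\ell$ tokens be checked with about $\ell^{3/4}$ evaluations.

## 1 Introduction

Discrete diffusion models generate token sequences by reversing a noising process [2, 3, 4]. In the absorbing version, noise replaces tokens by a mask, and one evaluation of the score network predicts every masked token. One therefore hopes to generate $d$ tokens with far fewer than $d$ evaluations.

The main theorem of Liang, Huang, Lai, Shroff and Liang [1, Theorem 2] assumes a small score entropy error and a bounded score estimate. It shows that $\widetilde O(d/\varepsilon)$ steps of $\tau$-leaping reach an early-stopped target within KL divergence $\varepsilon$. Subsequent work removed boundedness and early stopping [6], and showed that the first-hitting sampler [8] needs exactly $d$ evaluations [7]. Smaller bounds are known for data with small total correlation or a related dependence measure [6, 9–13], and for certain forest models [15]. For general data, a nearly linear number of evaluations is necessary [10, 14].

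These lower bounds use codes, in which some tokens determine the others. An accurate model of such data must make predictions close to zero. This leaves open whether boundedness, usually treated as a technical condition, permits faster sampling. We show that it does.

| Result | Sampler | Score evaluations |
|---|---|---|
| [1, Theorem 2] | $\tau$-leaping | $\widetilde O(d/\varepsilon)$ |
| [1, Theorem 3] | uniformization | $\widetilde O(d)$ expected |
| [6] | modified $\tau$-leaping | $\widetilde O(\mathcal D/\varepsilon)$ |
| [7] | first-hitting | $d$ |
| **Theorem 1** | Section 3.2 | $\widetilde O(d^{9/10}+d\varepsilon_{\rm score}/\varepsilon)$ expected |
| **Theorem 2** | any | $\Omega(d\varepsilon_{\rm score}/\varepsilon)$ expected |

*Table 1. Evaluations for KL error $\varepsilon$, with the vocabulary and $\gamma$ fixed. The effective total correlation $\mathcal D$ can be of order $d$. The results of [6, 7] do not need boundedness.*

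### 1.1 Our Contributions

1. **A sublinear guarantee.** Theorem 1 assumes only that the score estimate is accurate and bounded after normalization. It places no condition on the dependence structure of the data. To our knowledge, it is the first polynomially sublinear bound in this generality for absorbing diffusion.
2. **Optimal dependence on the score error.** Theorem 2 shows that the term $d\varepsilon_{\rm score}/\varepsilon$ is necessary. In particular, no sampler is sublinear unless $\varepsilon_{\rm score}=o(\varepsilon)$.
3. **Correction by extrapolation.** The sampler usually accepts a parallel draft without computing its likelihood. A rare sequential step supplies the probability mass that drafts miss.
4. **A probe inequality.** Proposition 1 bounds the over-representation of a draft by an average of capped statistics, each available from one evaluation.

The dependence on $1/\gamma$ is polynomial, so the gain over $d$ is asymptotic and requires $1/\gamma\le d^{c}$ for a small constant $c$. We do not know whether the exponent $9/10$ is optimal.

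## 2 Preliminaries of Discrete Diffusion Models

Let $\Sigma=[S]\setminus\{\mathrm{MASK}\}$ with $|\Sigma|\ge2$, and let $q_0$ be any distribution on $\Sigma^d$. As in [6, 7], the mask does not occur in the data; [1] allows a few occurrences.

In the **forward process**, each token independently jumps to the mask at rate one. Its law at time $t$ is $q_t$. We identify a state with the partial assignment $z$ of its unmasked tokens. Write $z+(i,a)$ for the result of assigning $a$ to the masked position $i$, and $q_0^i(\cdot|z)$ for the conditional law of token $i$.

The **reverse process** is determined by the score, which by [5, Theorem 1] equals

$$s_t(i,a;z):=\frac{q_t(z+(i,a))}{q_t(z)}=\frac{q_0^i(a|z)}{e^t-1}.$$

The error of an estimate $\hat s_t$ is its score entropy [4],

$$\mathcal L_{SE}(\hat s_t)=\mathbb E_{z\sim q_t}\sum_{i\text{ masked}}\ \sum_{a\in\Sigma}\Big(\hat s_t-s_t-s_t\log\frac{\hat s_t}{s_t}\Big)(i,a;z).$$

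One **evaluation** returns $\hat s_t(i,a;z)$ for all $i,a$ at one pair $(t,z)$. The count $N$ includes every evaluation, whether or not it unmasks a token. We use only the normalized predictions

$$\hat q_t^i(a|z)=\frac{\hat s_t(i,a;z)}{\sum_{b}\hat s_t(i,b;z)}.$$

The **first-hitting sampler** (FHS) visits the positions in uniformly random order and draws one token per evaluation from these predictions.

## 3 Main Results

### 3.1 Checking a Draft with Few Probes

We begin with an inequality for a single block $V$ of $\ell$ positions. Fix $\gamma\in(0,1/2]$ and $L\ge1$. For $0\le k<\ell$, set

$$h=\ell^{-1/4},\qquad \kappa=\frac{8L}{\gamma^2},\qquad h_k=\min\Big\{1,\frac{\kappa}{\min(k+1,\ell-k)^{1/4}}\Big\},\qquad H=\sum_k h_k .$$

Then $h_k\ge h$, consecutive $h_k$ are within a factor of two, and $1\le H\le3\kappa\ell^{3/4}$.

Let $P$ be any law on $\Sigma^V$. Let $\pi=\bigotimes_i\pi_i$ be a product law with all $\pi_i(a)\ge\gamma$. A *draft* is a sample $y\sim\pi$. For a partial assignment $z$, define

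$$f(z)=\frac{P(z)}{\pi(z)},\qquad \omega(z)=\frac{f(z)}{1+f(z)},\qquad \mu_i(z)=P_i(\cdot|z)-\pi_i .$$

A *probe* reveals $y$ on a set $A\subset V$ of size $k<\ell$. Its statistics are

$$u(y,A)=\operatorname*{avg}_{i\in V\setminus A}\frac{\mu_i(y_A)[y_i]}{\pi_i(y_i)},\qquad v(y_A)=\operatorname*{avg}_{i\in V\setminus A}\|\mu_i(y_A)\|^2,$$

$$\psi(y,A)=\min\Big\{1,\ \frac{|u(y,A)|}{h_k}+\frac{v(y_A)}{h_k^2}\Big\}.\tag{1}$$

If $P(y_A)=0$, set $\psi=1$. Finally, for $X\sim P$, let

$$b_i=\mathbf 1\{\min_aP_i(a|X_{V\setminus i})<\gamma/2\},\qquad \beta=\operatorname*{avg}_i\mathbb E\,b_i .$$

**Proposition 1.** *There is $K=C\gamma^{-7}$, with $C$ absolute, such that for every $y\in\Sigma^V$,*

$$(1-f(y))_+\le K\sum_{k=0}^{\ell-1}h_k\,\mathbb E_{|A|=k}\big[\omega(y_A)\psi(y,A)\big]+\mathcal E(y),$$

*where $\mathcal E\ge0$ and $\mathbb E_\pi\mathcal E\le K\ell(e^{-L}+\beta/h)$.*

The weights $h_k$ sum to about $\ell^{3/4}$, and $\psi\le1$. So about $\ell^{3/4}$ random probes can raise an alarm often enough to cover the rejection probability $(1-f(y))_+$. Computing $f(y)$ by the chain rule would take $\ell$ evaluations. The proof is in Appendix B.

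### 3.2 Assumptions and the Sampler

Fix $0<\delta\le1/(4d)$ and $T\ge\log(4d)$. Let $\lambda$ be either Lebesgue measure on $[\delta,T]$, or the measure giving its right-endpoint Riemann sum on a grid of mesh at most $1/d$.

**Assumption 1 (Score Estimation Error).** $\int\mathcal L_{SE}(\hat s_t)\,\lambda(\mathrm dt)\le\varepsilon_{\rm score}$.

**Assumption 2 (Bounded Normalized Estimate).** $\hat q^i_t(a|z)\ge\gamma$ for all $z$, masked $i$, $a\in\Sigma$ and $t$ in the support of $\lambda$.

The two choices of $\lambda$ give Assumptions 3 and 1 of [1]. The condition $|\log\hat s|\le\log M$ of [1] implies Assumption 2 with $\gamma=1/(SM^2)$. Our version constrains only ratios within one position. Thus $\gamma$, unlike $M$, need not absorb the time factor $1/(e^t-1)$.

The exact score satisfies Assumption 2 with constant $\gamma$ for bounded-degree Markov random fields with bounded potentials, at any fixed temperature. It also does so for an arbitrary distribution whose tokens are independently replaced by uniform ones with probability $\alpha$, with $\gamma=\alpha/|\Sigma|$. Such data can have phase transitions, and total and dual total correlation of order $d$.

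**Parameters.** Let $L=C_0\log(d/(\gamma\varepsilon))$ for a large absolute constant $C_0$. Given a block length $\ell$, put

$$m=\lceil16KHL\rceil,\qquad \eta=L(m/\ell+h),\qquad \eta_j=\min\{1,2^j\eta\}.$$

Let $J$ be the first index with $\eta_J=1$. Appendix C chooses $\ell$, with $\eta\le1/2$, and a budget $N_{\max}$.

**Schedule.** Independently draw:

- a uniform order of the positions;
- an offset $o$ uniform in $\{0,\dots,\ell-1\}$;
- times $\tau_0,\dots,\tau_{d-1}$, where $\tau_k$ has $\lambda$-density proportional to $e^{-(k+1)t}(1-e^{-t})^{d-k-1}$.

A state with $k$ unmasked tokens is always evaluated at time $\tau_k$. We use the same times for FHS. Generate the first $o$ tokens as FHS does, then consecutive blocks of $\ell$ tokens, then the fewer than $\ell$ remaining tokens as FHS does.

**One block.** Condition on the tokens $x$ already generated. One evaluation gives $\pi=\bigotimes_{i\in V}\hat q^i(\cdot|x)$. Let $\hat P$ be the law with which FHS would generate $V$ in the chosen order, and let $\hat f=\hat P/\pi$. Define $\hat u,\hat v,\hat\psi$ by (1), with $\hat q^i(\cdot|x,y_A)$ in place of $P_i(\cdot|y_A)$. For a prefix $z$ of the block and a complete block $y$, put

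$$G_j(z)=\hat P(z)-(1-\eta_j)\pi(z),\qquad r_j(y)=\Big(1-\frac{\hat f(y)}{1-\eta_j}\Big)_+,$$

where $r_j$ is used only for $j<J$. Note that $G_j(z)=\sum_aG_j(za)$. Call $z$ *$j$-critical* if $G_j(za)<0$ for some $a$, and no shorter prefix of $z$ has this property.

The block is the string returned by $\mathrm{Trial}(0,\emptyset)$.

> **Trial$(j,z)$.** With probability $G_j(z)/\hat P(z)$ perform step 1. Otherwise perform step 2.
>
> 1. *Extrapolate.* Extend $z$ one token at a time, moving from $z'$ to $z'a$ with probability $G_j(z'a)/G_j(z')$. At a $j$-critical prefix $z'$ (possibly $z$), go to step 3. At a complete block $y$, return $(y,\text{excess})$.
> 2. *Draft.* Draw $y\sim\pi(\cdot|z)$. If $\mathrm{Test}(j,y)$ accepts, return $(y,\text{plain})$. Otherwise let $z'$ be the $j$-critical prefix of $y$ and go to step 3.
> 3. *Repair.* Call $\mathrm{Trial}(j+1,z')$ repeatedly, until it returns some $(y,\text{excess})$ and a fresh coin of bias $G_j(y)_+/G_{j+1}(y)$ succeeds. Return $(y,\text{excess})$.

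> **Test$(j,y)$.** Draw independent sets $A_1,\dots,A_\ell\subset V$. Each has size $k$ with probability $h_k/H$ and is uniform given its size. Let $\bar\psi=\operatorname{avg}_i\hat\psi(y,A_i)$, without computing it.
>
> 1. Raise an alarm with probability $\eta$. In addition, $m$ times independently, choose $i$ uniformly and raise an alarm with probability $\hat\psi(y,A_i)$.
> 2. If there is no alarm, accept.
> 3. Otherwise compute $\hat f(y)$ and the alarm probability $\iota=1-(1-\eta)(1-\bar\psi)^m$. Reject with probability $\min\{1,r_j(y)/\iota\}$, and accept otherwise.

Step 1 of Trial costs at most $\ell$ evaluations. Test costs at most $m$, plus $2\ell$ after an alarm. All other probabilities used are known from these evaluations.

**Safeguards.** With probability $1/d$, run FHS in place of the whole procedure. Otherwise, if the procedure would exceed $N_{\max}$ evaluations, stop and output a fixed string.

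### 3.3 Sublinear Convergence Guarantee

**Theorem 1.** *Let $q_0$ be any distribution on $\Sigma^d$ and let $\varepsilon\in(0,1)$. Suppose that Assumptions 1 and 2 hold with $\varepsilon_{\rm score}\le\varepsilon/6$. There is a sampler, given $d,\gamma,\varepsilon,\varepsilon_{\rm score}$ and $\lambda$, whose output law $p$ satisfies*

$$\mathrm{KL}(q_0\|p)\le\varepsilon,\qquad \mathbb E[N]\le\min\Big\{d,\ \Big(\frac L\gamma\Big)^{C}\Big(d^{9/10}+d\,\frac{\varepsilon_{\rm score}}{\varepsilon}\Big)\Big\},$$

*where $C$ is absolute. It is the sampler of Section 3.2, or FHS when that bound gives no saving.*

For fixed $\gamma$ and $\varepsilon_{\rm score}\le\varepsilon d^{-1/10}$, this replaces the $\widetilde O(d/\varepsilon)$ of [1] and the $d$ of [7] by $\widetilde O(d^{9/10})$. The target is $q_0$ itself. The proof is in Appendix C.

### 3.4 A Matching Lower Bound

**Theorem 2.** *Let $|\Sigma|=2$, $\gamma=1/4$, and let $\lambda$ be Lebesgue measure on $[\delta,T]$. Let $d$ be sufficiently large, $e^{-d/100}\le\varepsilon\le1/16$ and $0<\varepsilon_{\rm score}\le\varepsilon/6$. Suppose that a sampler attains $\mathrm{KL}(q_0\|p)\le\varepsilon$ for every pair $(q_0,\hat s)$ satisfying Assumptions 1 and 2. Then on some such pair,*

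$$\mathbb E[N]\ge c\Big(d\,\frac{\varepsilon_{\rm score}}{\varepsilon}+\varepsilon\sqrt{\frac{d}{\log(d/\varepsilon_{\rm score})}}\Big),$$

*where $c>0$ is absolute.*

In this setting the optimal number of evaluations is $\widetilde\Theta(d\varepsilon_{\rm score}/\varepsilon)$ throughout $d^{-1/10}\le\varepsilon_{\rm score}/\varepsilon\le1/6$. The proof, in Appendix D, adapts the random-code constructions of [14, 16–18] to noisy codes.

## 4 Overview of Key Proof Techniques

**Extrapolation (Lemma 4).** If $\hat P\ge(1-\eta)\pi$, then $\hat P$ is a mixture of $\pi$ and a residual of weight $\eta$. Sampling the residual by rejection from $\hat P$ takes $1/\eta$ sequential runs, which cancels the saving. However, its prefix probabilities are the explicit numbers $G_0(z)/\eta$, so one run suffices. Where domination fails, the recursion doubles $\eta$.

**Backward stability (Lemma 1).** Masking a random revealed token raises $f$, on average, by a relative amount of at most about $\ell^{-1/2}$. This change is a posterior mean of the difference between the averages of one bounded vector over a random set and over its complement. The bound fails for noiseless codes.

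**Capping the probes (Proposition 1 and Lemma 2).** We telescope $\omega$ along a random order of the draft. Steps that enter a state with a large posterior mean or second moment are grouped by their endpoint and bounded by backward stability. The other steps are grouped by their starting point and bounded by the probe statistic. A large second moment must show in the predictions after one more token is revealed, so the first group is also controlled by probes.

**Counting evaluations (Lemmas 3, 5 and 6).** Probes and extrapolation cost about $dh$. A pinning argument bounds the cost of alarms and repairs by about $\ell\sqrt d+\ell^2/h$. With $h=\ell^{-1/4}$, the three terms balance at $\ell=d^{2/5}$. Score errors cause an undetected mistake with probability about $\varepsilon_{\rm score}/h$, which gives the second term of Theorem 1.

## 5 Related Works

**Convergence analyses for absorbing diffusion.** The closest guarantees are [1, 6, 7]. The schedules of [9–13] adapt to dependence measures that are already linear in $d$ for $d/2$ independent correlated pairs. Kawata, Hayakawa and Suzuki [15] use evaluations at hypothetical states to obtain sublinear bounds for regular hidden forests with uniformly accurate predictions. Our probes are also of this kind.

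**Speculative and parallel sampling.** Accepting a draft or sampling a residual is the rule of speculative decoding [19]. Drafting from the model's own marginals appears in [20, 21], which reduce parallel rounds while using a nearly linear total number of queries. Splitting a law into a cheap main part and a rare remainder is the classical composition method [23]. The telescoping in Lemma 3 is the pinning argument of [22].

**Query complexity of diffusion sampling.** Xun and Price [18] proved a $\widetilde\Omega(\sqrt d)$ lower bound for Gaussian diffusion. Chen and Wang [14] traced the nearly linear bound for masking to its narrower critical windows. Chen, Chen, Chewi, Lu, Wang and Zhang [16] obtained the optimal trade-off between queries and score error for Gaussian diffusion; see also [17]. Our two theorems give a trade-off of the same form for absorbing diffusion, over a smaller range. Detecting posterior covariance through the effect of an extra observation is also used in [16]. Their sampler relies on the probability flow ODE, which we do not use.

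## 6 Conclusion

With a bounded and sufficiently accurate score estimate, absorbing diffusion can sample with polynomially fewer than $d$ evaluations. Over a polynomial range of score errors, the required number is proportional to that error. For fixed $\varepsilon$ and smaller polynomial errors, the optimal exponent lies between $1/2$ and $9/10$. Closing this gap and reducing the dependence on $\gamma$ remain open.

## A List of Notations

We write $\operatorname{avg}$ for a uniform average and $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants. For a partial assignment $z$, $P(z)$ is the probability of agreeing with $z$, and $z-i$ is $z$ with position $i$ masked.

Let $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and $\|P-P'\|^2\le2\,\mathrm{KL}(P\|P')$. Since $P\le2P'+2(\sqrt P-\sqrt{P'})^2$,

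$$\mathbb E_Pg\le2\,\mathbb E_{P'}g+2B\,\mathrm{Hel}^2(P,P')\qquad\text{whenever }0\le g\le B.\tag{2}$$

We also use the variational inequality

$$\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g .\tag{3}$$

## B Proof of Proposition 1

Fix $y$. For $z=y_A$ and $i\notin A$, write $z^i=y_{A\cup\{i\}}$ and $D_i=\omega(z)-\omega(z^i)$. Telescoping along a uniformly random order gives

$$\frac{1-f(y)}{2(1+f(y))}=\frac12-\omega(y)=\sum_{k=0}^{\ell-1}\mathbb E_{|A|=k}\operatorname*{avg}_{i\notin A}D_i .\tag{4}$$

When $f(y)\le1$, the left side is at least $(1-f(y))/4$. It therefore suffices to bound the right side.

States with $P(z)=0$ contribute nothing. For the others, abbreviate $\omega,u,v,\psi$ for their values at $(y,A)$, and put $u_i=\mu_i(z)[y_i]/\pi_i(y_i)$. Then $0\le1+u_i\le1/\gamma$ and $\operatorname{avg}u_i^2\le v/\gamma^2$. From $f(z^i)=(1+u_i)f(z)$ we get

$$\omega(z^i)=\frac{\omega(1+u_i)}{1+\omega u_i},\qquad D_i=-\frac{\omega(1-\omega)u_i}{1+\omega u_i}\le-\omega(1-\omega)u_i+\omega u_i^2 .$$

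Consequently,

$$D_i\le\omega,\quad |D_i|\le\omega|u_i|,\quad \operatorname{avg}D_i\le\omega\Big(|u|+\frac v{\gamma^2}\Big),\quad \min\{1,1+u_i\}\,\omega\le\omega(z^i)\le\frac\omega\gamma.\tag{5}$$

If $h_k=1$, this gives $\operatorname{avg}D_i\le\omega\psi/\gamma^2$, as required. Now fix $k$ with $\theta:=h_k<1$, and put $n=\ell-k$. Then $\min(k+1,n)=\kappa^4/\theta^4$.

We use two lemmas, proved in Appendix E. Define $\mathcal Bf(z)=\operatorname{avg}_if(z-i)-f(z)$, averaging over the positions revealed in $z$.

**Lemma 1 (Backward Stability).** *If $0<k'<\ell$ and $t\ge\gamma^{-1}\sqrt{8L/\min(k',\ell-k')}$, then*

$$\mathbb E_{|A|=k'}\,\mathbb E_{y\sim\pi}\big(\mathcal Bf(y_A)-tf(y_A)\big)_+\le2e^{-L}/\gamma+\beta .$$

For the second lemma, let $\xi_i=e_{X_i}-\pi_i\in\mathbb R^\Sigma$, where $e_a$ is a unit vector. Thus $\|\xi_i\|^2\le2$. For a state $z$ with $k$ or $k+1$ revealed positions, let $\mathsf M(z)$ be the block matrix $(\mathbb E_P[\xi_i\xi_j^\top|z])$ over its masked positions, and put $\sigma(z)=\|\mathsf M(z)\|/n$. At $z=y_A$ with $|A|=k$, write $\sigma=\sigma(z)$ and

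$$c_j^2=\frac1n\sum_{i\notin A}\|\mathsf M_{ij}(z)\|^2,\qquad \rho=\operatorname*{avg}_{j\notin A}\min\Big\{1,\frac{c_j^2}{\theta^2}\Big\},$$

$$\Gamma=\operatorname*{avg}_{i\notin A}\ \min\{1,1+u_i\}\min\Big\{1,\frac{v(z^i)}{\theta^2}\Big\}.$$

Terms of $\Gamma$ with $P(z^i)=0$ are zero. Note that $\operatorname{avg}c_j^2=\sigma^2$.

**Lemma 2 (Posterior Moments).**

*(a) If $P(z^i)>0$ and $v(z^i)\le\theta^2$, then $\sqrt v\le(2\theta+c_i)/\gamma$.*

*(b) If $u_i\ge-1/2$, then $\sigma(z^i)\le2\sigma/\gamma$. If $\sigma\ge6\theta/\gamma$, $P(z^i)>0$ and $\mathbb E[b_i|z]\le\theta/2$, then $\sigma(z^i)\ge2\theta$.*

*(c) If $\sigma\le6\theta/\gamma$, then*

$$\operatorname{avg}_i\mathbf 1\{u_i\ge-\tfrac12\}\,\frac{(\sigma(z^i)-\sigma)^2}{\theta^2}\le C\big(\theta+\gamma^{-4}(\rho+v)\big).$$

*(d) If $\sigma>\gamma\theta/2$, then, except with probability $e^{-L}$ over $y\sim\pi(\cdot|z)$,*

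$$\gamma^2\theta/4\le\rho\le12\gamma^{-2}(v/\theta^2+\Gamma).$$

**Splitting the sum.** Let $\varphi(s)=\min\{1,(s/\theta-1)_+\}$. For a state $z'$ with $k+1$ revealed positions, put $\chi(z')=1$ if $P(z')=0$ or $v(z')>\theta^2$. Otherwise put $\chi(z')=\varphi(\sigma(z'))$. Write $\chi_i=\chi(z^i)$.

By concavity of $f\mapsto f/(1+f)$,

$$\operatorname{avg}_i\omega(z'-i)-\omega(z')\le\frac{\mathcal Bf(z')}{(1+f(z'))^2}\le\theta^2\omega(z')+\big(\mathcal Bf(z')-\theta^2f(z')\big)_+ .$$

Group the terms $\chi_iD_i$ by their endpoint $z'$ and apply this inequality. The $k$-th term of (4) is then at most

$$\mathbb E_{|A|=k}\Phi+\mathbb E_{|A'|=k+1}\big(\mathcal Bf-\theta^2f\big)_+(y_{A'}),\qquad \Phi:=\operatorname{avg}_i\big[(1-\chi_i)D_i+\theta^2\chi_i\,\omega(z^i)\big].\tag{6}$$

Lemma 1 applies to the second term, because $\min(k+1,n-1)\ge\kappa^4/(2\theta^4)$.

Let $F$ be the fraction of $i\notin A$ with $\mathbb E[b_i|z]>\theta/2$, and let $\Theta=\psi+\Gamma$. We claim that, outside the exceptional event of Lemma 2(d),

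$$\Phi\le C\gamma^{-7}\,\omega\,(\theta\Theta+F).\tag{7}$$

**Case 1: $\psi=1$.** By (5), the second part of $\Phi$ is at most $\theta\omega/\gamma$. If $\sigma\ge6\theta/\gamma$, Lemma 2(b) gives $\chi_i=1$ for all but a fraction $F$ of the indices. The first part is then at most $\omega F$.

If $\sigma<6\theta/\gamma$, let $I=\{i:\chi_i<1\}$. Lemma 2(a) applies to every $i\in I$. By Cauchy–Schwarz,

$$\operatorname{avg}\mathbf 1_I|u_i|\le\gamma^{-1}\sqrt{v\operatorname{avg}\mathbf 1_I}\le\gamma^{-2}\sqrt{\operatorname{avg}(2\theta+c_i)^2}\le\frac{2\theta+\sigma}{\gamma^2}\le\frac{8\theta}{\gamma^3}.$$

Since $|D_i|\le\omega|u_i|$, (7) follows.

**Case 2: $\psi<1$.** Now $|u|+v/\theta=\theta\psi$. Put $\chi_0=\varphi(\sigma)$ and write $1-\chi_i=(1-\chi_0)+(\chi_0-\chi_i)$. Using (5) and $|\chi_i-\chi_0||u_i|\le\theta(\chi_i-\chi_0)^2+u_i^2/\theta$, we obtain

$$\Phi\le\omega\theta\Big(\frac{2\psi}{\gamma^2}+\frac W\gamma\Big),\qquad W:=\operatorname{avg}_i\big[(\chi_i-\chi_0)^2+\theta\chi_i\big].$$

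It remains to show $W\le C\gamma^{-6}\Theta+F$. Call $i$ *irregular* if $u_i<-1/2$ or $v(z^i)>\theta^2$. The irregular fraction is at most $4v/\gamma^2+2\Gamma\le4\Theta/\gamma^2$. For regular $i$ we have $\chi_i=\varphi(\sigma(z^i))$.

If $\sigma\le\gamma\theta/2$, then $\chi_0=0$, and Lemma 2(b) gives $\chi_i=0$ for regular $i$. Hence $W\le8\Theta/\gamma^2$.

If $\sigma>\gamma\theta/2$, Lemma 2(d) gives $\rho\le12\Theta/\gamma^2$ and $\theta\le48\Theta/\gamma^4$. When $\sigma\ge6\theta/\gamma$, we have $\chi_0=1$, and Lemma 2(b) gives $W\le F+\theta$. When $\sigma<6\theta/\gamma$, use Lemma 2(c) and the fact that $\varphi$ is $\theta^{-1}$-Lipschitz:

$$W\le4\Theta/\gamma^2+C\big(\theta+\gamma^{-4}(\rho+v)\big)\le C\gamma^{-6}\Theta .$$

This proves (7).

**Summing over levels.** By (5) and the comparability of $h_k$ and $h_{k+1}$,

$$\theta\,\omega\Gamma\le8h_{k+1}\operatorname{avg}_i\omega(z^i)\psi(y,A\cup\{i\}).$$

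So the terms $\omega\theta\Theta$ give the main sum in the proposition. Put the remaining terms into $\mathcal E$. At each level there are three:

- The second term of (6) has $\pi$-mean at most $2e^{-L}/\gamma+\beta$.
- The exceptional event contributes at most $2e^{-L}$, since $\Phi\le2$.
- Since $\omega\le f$, Markov's inequality gives $\mathbb E_A\mathbb E_\pi[\omega F]\le\mathbb E_A\mathbb E_PF\le2\beta/h$.

Summing over the $\ell$ levels completes the proof. ∎

## C Proof of Theorem 1

Here and in the proofs of Lemmas 5 and 6, $\lesssim$ hides a factor $(L/\gamma)^{C}$ with $C$ independent of $C_0$. Thus $m\lesssim\ell h$, $\eta\lesssim h$ and $J\lesssim1$. Assume for now that $\ell\le d^{2/5}$ and $\eta\le1/2$.

Let $\mathcal R$ consist of the order, offset and times. Let $\mathsf Q$ be the law of $(\mathcal R,X)$ when $X\sim q_0$ is independent of $\mathcal R$. Let $\hat{\mathsf Q}$ be its law when FHS generates $X$ using $\mathcal R$.

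For a quantity $g$ determined by a block and the tokens $x$ before it, write $\langle g\rangle$ for the $\mathsf Q$-expectation of its sum over blocks. Within a block, $P$ is the true conditional law of $X_V$ given $x$. Define

$$e_k=\mathbb E_{|A|=k}\mathbb E_P\operatorname*{avg}_{i\in V\setminus A}\mathrm{KL}\big(P_i(\cdot|X_A)\,\|\,\hat q^i(\cdot|x,X_A)\big),\qquad w_k=\mathbb E_{|A|=k}\mathbb E_P\,v(X_A).$$

**Lemma 3 (Error Budgets).** *Let $\varepsilon_*=\mathrm{KL}(\mathsf Q\|\hat{\mathsf Q})$. Then $\varepsilon_*\le6\varepsilon_{\rm score}$, and for all $k<\ell$,*

$$\langle e_k\rangle\le\varepsilon_*/\ell,\qquad\langle\mathrm{KL}(P\|\hat P)\rangle\le\varepsilon_*,\qquad\langle w_k\rangle\le6,\qquad\langle\mathrm{KL}(P\|\pi)\rangle\le6\ell/\gamma .$$

Given $y$ and the sets $A_i$, Test rejects with probability $\min\{\iota,r_j(y)\}$. Define the *ideal sampler* by omitting the safeguards and adding, at no cost, further rejections of probability $(r_j(y)-\iota)_+$. Call these added rejections *misses*. The ideal sampler rejects with probability exactly $r_j(y)$. Apart from the safeguards, it agrees with the real sampler until the first miss.

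**Lemma 4 (Ideal Trials).** *In each block, the ideal sampler outputs a string of law $\hat P$. For each $j<J$, the expected number of calls to $\mathrm{Test}(j,y)$ is at most $\pi(y)$. The expected number of executions of step 1 of Trial is at most $\eta+3J\,\mathrm{TV}(\hat P,\pi)/\gamma$.*

Let $\mathsf a$ be the probability of a miss in a block, and $\mathsf c$ its expected cost, both given $\mathcal R$ and $x$. They depend only on $\hat s$, so they are defined for every $x$.

**Lemma 5 (Misses).** $\langle\mathsf a\rangle\lesssim\varepsilon_*/h+de^{-L}$.

**Lemma 6 (Cost).** *Always $\mathsf c\lesssim\ell$. Moreover, $\langle\mathsf c\rangle\lesssim dh$.*

**Choice of parameters.** Let $\mathsf a_{\rm tot}$ and $\mathsf c_{\rm tot}$ be the sums over blocks, including in $\mathsf c_{\rm tot}$ the at most $2\ell$ single-token steps. By the lemmas, there is $\Lambda=(L/\gamma)^C$, independent of $\ell$, with

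$$\eta\le\Lambda h,\quad \mathsf c_{\rm tot}\le\Lambda d,\quad\mathbb E_{\mathsf Q}\mathsf c_{\rm tot}\le\Lambda dh,\quad\mathbb E_{\mathsf Q}\mathsf a_{\rm tot}\le\Lambda(\varepsilon_*/h+de^{-L}).$$

The first inequality holds for every $\ell$. Set

$$\varepsilon'=\frac{\varepsilon}{5(2+\log d)},\qquad h_*=\max\Big\{d^{-1/10},\ \frac{100\Lambda\varepsilon_{\rm score}}{\varepsilon'}\Big\}.$$

Take $C_0$ large enough that $4\Lambda de^{-L}\le\varepsilon'/2$.

FHS has KL error at most $\varepsilon_*\le\varepsilon$ and costs $d$. If $h_*>1/(4\Lambda)$, then $d\le4\Lambda dh_*$, so FHS proves the theorem. Otherwise take $\ell=\lfloor h_*^{-4}\rfloor$. Then $h_*\le h\le2h_*$, $\ell\le d^{2/5}$, $\eta\le1/2$ and $\varepsilon_*\le h\varepsilon'/(16\Lambda)$.

**Total variation and cost.** By Lemma 4, the ideal sampler has joint law $\hat{\mathsf Q}$. Apply a union bound over the blocks for which the running sum of $\mathsf a$ is at most one. With (2), this gives

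$$\Pr(\text{miss})\le\hat{\mathsf Q}(\mathsf a_{\rm tot}>1)+\mathbb E_{\hat{\mathsf Q}}\min\{1,\mathsf a_{\rm tot}\}\le4\,\mathbb E_{\mathsf Q}\mathsf a_{\rm tot}+4\varepsilon_*\le\varepsilon'.$$

Again by (2), the expected ideal cost is at most $2\Lambda dh+2\Lambda d\varepsilon_*\le B:=4\Lambda dh$.

Take $N_{\max}=B/\varepsilon'$. The truncated real sampler agrees with the ideal one unless there is a miss or the ideal cost exceeds $N_{\max}$. This has probability at most $2\varepsilon'$. Its expected cost is at most $B+N_{\max}\Pr(\text{miss})\le2B$. The FHS safeguard adds at most one to the expectation. Hence

$$\mathbb E[N]\le2B+1\lesssim d^{9/10}+d\varepsilon_{\rm score}/\varepsilon .$$

Using FHS when $2B+1>d$ gives the stated minimum.

**KL divergence.** Let $\hat p$ be the output law of FHS. We have $\mathrm{TV}(p,\hat p)\le2\varepsilon'$, and the safeguard gives $p\ge\hat p/d$. Thus $g=(\log(\hat p/p))_+$ is at most $\log d$. Since $g\le(1+g)(1-e^{-g})$,

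$$\mathbb E_{\hat p}\,g\le(1+\log d)\,\mathrm{TV}(p,\hat p).$$

Apply (3) to $g/(1+\log d)$, and use $e^s\le1+2s$ on $[0,1]$. This gives $\mathbb E_{q_0}g\le(1+\log d)\varepsilon_*+2\,\mathbb E_{\hat p}\,g$. Therefore

$$\mathrm{KL}(q_0\|p)\le\mathrm{KL}(q_0\|\hat p)+\mathbb E_{q_0}g\le(2+\log d)\varepsilon_*+4(1+\log d)\varepsilon'\le\varepsilon.\qquad∎$$

## D Proof of Theorem 2

**Construction.** Take $\Sigma=\{\pm1\}$, $\vartheta=8\varepsilon$ and $k_0=\lfloor d/100\rfloor$. Let $\nu$ be uniform on $\Sigma^d$. Draw $k$ uniformly from $\{k_0+1,\dots,2k_0\}$, and then $2^k$ independent codewords $c\sim\nu$.

Under $q_0$, with probability $1-\vartheta$ draw from $\nu$. Otherwise choose a uniform codeword and flip each bit independently with probability $1/4$. For a partial assignment $z$,

$$\frac{q_0(z)}{\nu(z)}=1-\vartheta+\sum_cw_c(z),\qquad w_c(z)=\vartheta2^{-k}\prod_{i\text{ revealed}}\Big(1+\frac{c_iz_i}2\Big).$$

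Call $z$ *heavy* if some $w_c(z)\ge w_*$, for a threshold $w_*$ chosen below. Let $\hat q^i(\cdot|z)$ be exact at heavy states and uniform elsewhere. Set $\hat s_t=\hat q/(e^t-1)$. Assumption 2 holds with $\gamma=1/4$.

Let $U_n$ be a random walk with steps $\log\frac32$ and $\log\frac12$, of probabilities $\frac34$ and $\frac14$. Its drift is positive. Put $W_n=\vartheta2^{-k}e^{U_n}$. For fixed $z$ with $n$ revealed bits, tilting the law of one codeword gives

$$\mathbb E\sum_cw_c(z)\,g(w_c(z))=\vartheta\,\mathbb E\,g(W_n)\qquad\text{for all }g\ge0.\tag{8}$$

**Score error.** The integral of $\mathcal L_{SE}$ over all $t>0$ is the sum over $n<d$ of the mean KL prediction error with $n$ random positions revealed; see (10) below. The KL divergence of a bit from uniform is at most its squared mean. The posterior mean of a masked bit $i$ is $\sum_cw_cc_i/(2q_0(z)/\nu(z))$, and $q_0(z)/\nu(z)\ge1/2$.

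The signs $c_i$ are independent of the weights. So the error at level $n$, averaged over the code, is at most

$$\tfrac12\,\mathbb E\,\mathbb E_{z\sim\nu}\Big(\sum_cw_c\mathbf 1\{w_c<w_*\}c_i\Big)^2=\tfrac\vartheta2\,\mathbb E\big[W_n\mathbf 1\{W_n<w_*\}\big].$$

By the strong Markov property and Hoeffding's inequality, the expected number of visits of $U_n$ to any unit interval is at most $\sum_n\Pr(U_n\le1)<\infty$. Split the range of $\log W_n$ below $\log w_*$ into unit intervals and sum the geometric series. The total expected error is at most $C_1\vartheta w_*$, for an absolute $C_1\ge1$.

Choose $w_*=\varepsilon_{\rm score}/(2C_1\vartheta)$. Assumption 1 then holds with probability at least $1/2$.

**Heavy states are rare.** By (8), $\Pr(z\text{ heavy})\le\vartheta\,\mathbb E[W_n^{-1}\mathbf 1\{W_n\ge w_*\}]$, also conditionally on $k$. Summing the geometric series in $k$ for fixed $U_n$ bounds this by $2\vartheta/(w_*k_0)$.

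For a second bound, let $L'=\log(d/\varepsilon_{\rm score})$ and suppose $L'\le d$. Except with probability $w_*/d$, we have $|U_n-\mathbb EU_n|\le C\sqrt{dL'}$. On that event, $W_n\notin[w_*,d]$ for all $k$ outside a fixed set of $O(\sqrt{dL'})$ values. For those $k$, the conditional probability that $z$ is heavy is at most $2/d$. Thus

$$\Pr(z\text{ heavy})\le\min\Big\{\frac{2\vartheta}{w_*k_0},\ C\sqrt{L'/d}\Big\},\tag{9}$$

where the second bound is trivial if $L'>d$.

**Coupling.** Let $\mathcal G$ be the set of strings with inner product at least $d/4$ with some codeword. By Hoeffding's inequality, $q_0(\mathcal G)\ge\vartheta(1-e^{-d/32})\ge7\varepsilon$. Whenever Assumption 1 holds, (2) gives $p(\mathcal G)\ge2\varepsilon$. Averaged over the code, the output lies in $\mathcal G$ with probability at least $\varepsilon$.

Now run the sampler with the same randomness on $\nu$ and its exact score, which is an admissible pair. Let $N_0$ be its expected cost. This run is independent of the code, so its output lies in $\mathcal G$ with probability at most $2^{2k_0}e^{-d/32}\le e^{-d/60}\le\varepsilon/2$.

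The two runs agree until a heavy state is evaluated. Hence $N_0\max_z\Pr(z\text{ heavy})\ge\varepsilon/2$. Substituting (9) and the value of $w_*$ proves the theorem. ∎

## E Proofs of Supporting Lemmas

### E.1 Proof of Lemma 1

For $X\sim P$, put

$$\zeta_i=(1-b_i)\Big(\frac{\pi_i(X_i)}{P_i(X_i|X_{V\setminus i})}-1\Big)\in[-1,\,2/\gamma-1].$$

Then $\mathbb E[\zeta_i|X_{V\setminus i}]=0$. So for $z\in\Sigma^A$ and $i\notin A$, we have $\mathbb E[\zeta_i\mathbf 1\{X_A=z\}]=0$. For $i\in A$,

$$\begin{aligned}\pi(z)\big(f(z-i)-f(z)\big)&=\mathbb E\big[(\pi_i(z_i)-P_i(z_i|X_{V\setminus i}))\mathbf 1\{X_{A\setminus i}=z-i\}\big]\\&\le\mathbb E[\zeta_i\mathbf 1\{X_A=z\}]+\pi_i(z_i)\,\mathbb E[b_i\mathbf 1\{X_{A\setminus i}=z-i\}].\end{aligned}$$

Let $\Delta_A=\operatorname{avg}_{i\in A}\zeta_i-\operatorname{avg}_{i\notin A}\zeta_i$. Average the display over $i\in A$, subtract $tP(z)$, take positive parts and sum over $z$. This gives

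$$\mathbb E_\pi\big(\mathcal Bf-tf\big)_+(y_A)\le\mathbb E(\Delta_A-t)_++\operatorname*{avg}_{i\in A}\mathbb E\,b_i .$$

Now fix $X$ and let $A$ be random. Up to sign and a factor of at most two, $\Delta_A$ is the deviation from $\operatorname{avg}_V\zeta_i$ of the average over the smaller of $A$ and $V\setminus A$. Hoeffding's inequality for sampling without replacement [24] gives

$$\Pr(\Delta_A>t)\le\exp\big(-\min(k',\ell-k')\,\gamma^2t^2/8\big)\le e^{-L}.$$

Since $\Delta_A\le2/\gamma$, the lemma follows. ∎

### E.2 Proof of Lemma 2

Expectations are under $P(\cdot|z)$ unless stated otherwise. We use $n^{-1/2}\le\theta^2/\kappa^2$ throughout. For masked $i\ne j$,

$$\mathbb E\big[\xi_i[a]\,\xi_j\big]=P_i(a|z)\,\mu_j(z+(i,a))-\pi_i(a)\,\mu_j(z).\tag{$*$}$$

**(a)** Take $a=y_i$ in $(*)$, and take the Euclidean norm over all $j\ne i$. Since $\|\mu_i\|^2\le2$, we get $\gamma(\sqrt{nv}-\sqrt2)\le\sqrt n(\theta+c_i)$. Now use $\sqrt{2/n}\le\theta$.

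**(b)** Let $\xi^{(i)}$ collect the masked coordinates other than $i$, and let $\mathsf M^{(i)}=\mathbb E[\xi^{(i)}\xi^{(i)\top}]$. It omits fewer than $2n$ blocks of $\mathsf M(z)$, each of norm at most two. Hence

$$0\le\sigma-\|\mathsf M^{(i)}\|/n\le\sqrt{8/n}\le\theta .$$

Conditioning on $X_{V\setminus i}$ gives

$$\tfrac\gamma2\,\mathbb E\big[(1-b_i)\xi^{(i)}\xi^{(i)\top}\big]\ \preceq\ P_i(y_i|z)\,\mathsf M(z^i)\ \preceq\ \mathsf M^{(i)}.$$

The Frobenius norm is monotone on positive semidefinite matrices. If $u_i\ge-1/2$, then $P_i(y_i|z)\ge\gamma/2$, and the right inequality gives the first claim. The left inequality gives $\sigma(z^i)\ge\frac\gamma2(\sigma-\theta-2\,\mathbb E\,b_i)$, which is at least $2\theta$ under the second set of hypotheses.

**(c)** Put $\mathsf T_i=\mathbb E[\xi_i[y_i]\,\xi^{(i)}\xi^{(i)\top}]$. Then

$$P_i(y_i|z)\big(\mathsf M(z^i)-\mathsf M^{(i)}\big)=\mathsf T_i-\mu_i[y_i]\,\mathsf M^{(i)}.$$

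So when $u_i\ge-1/2$,

$$|\sigma(z^i)-\sigma|\le\sqrt{8/n}+\frac2\gamma\Big(\frac{\|\mathsf T_i\|}n+\|\mu_i\|\sigma\Big).$$

Let $\xi'$ be an independent copy of $\xi=(\xi_j)_{j\notin A}$, and let $R=\operatorname{avg}_j\langle\xi_j,\xi_j'\rangle$. Then

$$\operatorname{avg}_i\|\mathsf T_i\|^2/n^2\le\|\mathbb E\,\xi^{\otimes3}\|^2/n^3=\mathbb ER^3 .$$

Split $R=R_1+R_2$, where $R_1$ contains the indices with $c_j>\theta$. These form a fraction at most $\rho$, so $|R_1|\le2\rho$. Also $|R_2|\le2$. Each $n^2\,\mathbb ER_s^2$ is the squared norm of the corresponding principal submatrix of $\mathsf M(z)$. Hence

$$\mathbb ER_1^2\le\sigma^2,\qquad\mathbb ER_2^2\le\operatorname{avg}_jc_j^2\mathbf 1\{c_j\le\theta\}\le\theta^2\rho .$$

It follows that $\mathbb E|R|^3\le8\rho(\sigma^2+\theta^2)$. Square the bound on $|\sigma(z^i)-\sigma|$, average over $i$, and use $\sigma\le6\theta/\gamma$ and $1/(n\theta^2)\le\theta$.

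**(d)** Write $\mathsf M=\mathsf M(z)$. Since $\mathsf M^2\preceq\|\mathsf M\|\,\mathsf M$ and $\operatorname{tr}\mathsf M_{jj}\le2$, we have $c_j^2=\operatorname{tr}(\mathsf M^2)_{jj}/n\le2\sigma$. Therefore

$$\rho\ge\frac{\sigma^2}{\max\{\theta^2,2\sigma\}}\ge\frac{\gamma^2\theta}4 .$$

At most a fraction $4v/\gamma^2$ of the indices have $\min_aP_j(a|z)<\gamma/2$. Call the others good. For good $j$, $(*)$ gives

$$c_j^2\le\frac4n+2v+2\sum_av(z+(j,a)).$$

On the other hand,

$$\mathbb E_\pi[\Gamma|z]\ge\frac\gamma2\operatorname{avg}_j\mathbf 1\{j\text{ good}\}\sum_a\min\Big\{1,\frac{v(z+(j,a))}{\theta^2}\Big\}.$$

Combining these bounds,

$$\rho\le\frac4{n\theta^2}+\frac{6v}{\gamma^2\theta^2}+\frac4\gamma\,\mathbb E_\pi[\Gamma|z].$$

Under $\pi(\cdot|z)$, $\Gamma$ is an average of $n$ independent variables in $[0,1]$. So $\mathbb E_\pi[\Gamma|z]\le\Gamma+\sqrt{L/n}$ except with probability $e^{-L}$. By the choice of $\kappa$,

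$$\frac4{n\theta^2}+\frac4\gamma\sqrt{\frac Ln}\le\frac{\gamma^2\theta}8\le\frac\rho2 .$$

Absorbing this term proves the upper bound. ∎

### E.3 Proof of Lemma 3

Let $E_n(t)=\mathbb E\,\mathrm{KL}(q_0^i(\cdot|X_U)\|\hat q_t^i(\cdot|X_U))$, where $X\sim q_0$, $U$ is a uniform set of size $n$, and $i\notin U$ is uniform. At each position, the score entropy is $(e^t-1)^{-1}$ times the KL divergence of the normalized predictions, plus a nonnegative term for their normalization. Hence

$$\mathcal L_{SE}(\hat s_t)\ge\sum_{n<d}g_n(t)E_n(t),\qquad g_n(t)=(d-n)\binom dne^{-(n+1)t}(1-e^{-t})^{d-n-1}.\tag{10}$$

Equality holds when $\hat s_t=\hat q_t/(e^t-1)$.

The function $g_n$ is the density of the $(n+1)$-th largest of $d$ independent unit exponentials. Thus $\int_\delta^Tg_n\ge1-d\delta-de^{-T}\ge1/2$. Since $(\log g_n)'\ge-d$, the Riemann sum loses at most a factor $e$. In both cases $\int g_n\,\mathrm d\lambda\ge1/6$.

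Put $\varepsilon_n=\mathbb EE_n(\tau_n)$. The chain rule and (10) give $\varepsilon_*=\sum_n\varepsilon_n\le6\varepsilon_{\rm score}\le1$.

Consider a block that starts after $s$ tokens. Because the order is uniform, $e_k$ has mean $\varepsilon_{s+k}$, and $\mathrm{KL}(P\|\hat P)$ has mean $\sum_{k<\ell}\varepsilon_{s+k}$. Because the offset is uniform, each $n$ equals $s+k$ for some block with probability at most $1/\ell$. This proves the first two bounds.

Let $\phi_n=\mathbb E\|q_0^i(\cdot|X_U)\|^2\in[0,1]$. Conditional marginals are martingales, so $\phi_n$ is nondecreasing. Their mean squared change between levels $s$ and $s+k$ is $\phi_{s+k}-\phi_s$. Hence $w_k$ has mean at most $2(\phi_{s+k}-\phi_s)+4\varepsilon_s$. Summing over blocks gives $\langle w_k\rangle\le6$.

Finally, the chain rule in a random order and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(P\|\pi)\le\gamma^{-1}\sum_kw_k$. ∎

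### E.4 Proof of Lemma 4

Since $G_{j+1}\ge G_j$, $\mathrm{Trial}(j,z)$ is called only when no proper prefix of $z$ is $j$-critical. Thus $G_j(z)\ge0$, and all transition probabilities are valid. A rejected draft has $G_j(y)<0$, so it has a $j$-critical prefix extending $z$.

We claim that for $y$ extending $z$, $\mathrm{Trial}(j,z)$ returns $(y,\text{plain})$ and $(y,\text{excess})$ with respective probabilities

$$\frac{\min\{\hat P(y),(1-\eta_j)\pi(y)\}}{\hat P(z)}\qquad\text{and}\qquad\frac{G_j(y)_+}{\hat P(z)} .$$

We argue by downward induction on $j$. For $j=J$ we have $G_J=\hat P$, and the claim is immediate. For $j<J$, the plain probability follows from the rejection rule. If $y$ has no $j$-critical prefix, the excess probability follows by telescoping step 1.

Now let $z'$ be $j$-critical, and put $G^\pm=\sum_{y\supset z'}(\pm G_j(y))_+$. Then $G^+=G_j(z')+G^->0$. Step 3 is entered at $z'$ with probability $G_j(z')/\hat P(z)$ from step 1, and $G^-/\hat P(z)$ from step 2. The total is $G^+/\hat P(z)$.

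By induction, each iteration of step 3 succeeds with output $y$ with probability $G_j(y)_+/\hat P(z')$. So step 3 outputs $y$ with probability $G_j(y)_+/G^+$, which proves the claim. The two probabilities sum to $\hat P(y)/\hat P(z)$, so the block has law $\hat P$.

Step 3 makes $\hat P(z')/G^+$ iterations on average. One call of $\mathrm{Trial}(j,z)$ thus makes on average $\hat P(z')/\hat P(z)$ calls of $\mathrm{Trial}(j+1,z')$. By upward induction, the calls at level $j$ occur at a set $\mathcal Z_j$ of prefixes with disjoint cylinders, on average $\hat P(z)$ times at $z$. A given $y$ is therefore drafted at level $j$ at most $(1-\eta_j)\pi(y)$ times on average.

Step 1 runs with probability $\eta$ at level zero. Let $E$ be the union of the cylinders of $\mathcal Z_{j+1}$. At level $j+1$, the expected number of runs is

$$\sum_{z\in\mathcal Z_{j+1}}G_{j+1}(z)=\hat P(E)-\pi(E)+\eta_{j+1}\pi(E).$$

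For each $z\in\mathcal Z_{j+1}$, choose a child with $G_j<0$. Let $E'$ be the union of their cylinders. Then $\pi(E')\ge\gamma\pi(E)$, and

$$\eta_j\pi(E')\le\pi(E')-\hat P(E')\le\mathrm{TV}(\hat P,\pi).$$

So the expected number of runs at this level is at most $(1+2/\gamma)\mathrm{TV}(\hat P,\pi)$. ∎

### E.5 Proof of Lemma 5

By Lemma 4 and $r_j\le r_0$, we have $\mathsf a\le J\,\mathbb E(r_0(y)-\iota)_+$, where $y\sim\pi$. From $1-\hat f\le2(1-\sqrt f)+2(\sqrt f-\sqrt{\hat f})$, $2s\le\eta+s^2/\eta$ and $\eta\le1/2$, we get

$$r_0\le2(1-\eta-\hat f)_+\le4(1-f)_++\frac2\eta\big(\sqrt f-\sqrt{\hat f}\big)^2 .$$

Let $\mathrm{err}(z)=\operatorname{avg}_i\|P_i(\cdot|z)-\hat q^i(\cdot|x,z)\|^2$, over the masked positions of $V$. Then

$$h_k\psi\le2h_k\hat\psi+|u-\hat u|+2\,\mathrm{err}/h .$$

Put $\Psi(y)=\mathbb E[\bar\psi|y]=H^{-1}\sum_kh_k\,\mathbb E_{|A|=k}\hat\psi$, and

$$Z(y)=\sum_k\mathbb E_{|A|=k}\big[\omega\,|u-\hat u|\big],\qquad Y(y)=\sum_k\mathbb E_{|A|=k}[\omega\,\mathrm{err}].$$

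Proposition 1 gives $(1-f)_+\le K(2H\Psi+Z+2Y/h)+\mathcal E$.

By the Chernoff bound, $\Psi\le2\bar\psi+2L/\ell$ except with probability $e^{-L}$. Also $4KZ\le h+4K^2Z^2/h$. Outside that exceptional event, $r_0\le r'+R'$, where

$$r'=16KH\Big(\bar\psi+\frac L\ell\Big)+h,\qquad R'=\frac{4K^2Z^2+8KY}h+4\mathcal E+\frac2\eta\big(\sqrt f-\sqrt{\hat f}\big)^2 .$$

Our parameters satisfy $Lr'\le m\bar\psi+\eta$. Hence $\iota\ge1-e^{-Lr'}\ge\min\{1,r'\}-e^{-L}$. Since $r_0\le1$,

$$\mathbb E(r_0-\iota)_+\le\mathbb E_\pi R'+2e^{-L}.$$

It remains to bound $\mathbb E_\pi R'$. As $\omega\le f$, we have $\mathbb E_\pi Y\le2\sum_ke_k$.

Given $y_A$, the difference $u-\hat u$ is an average of $\ell-k$ independent centered variables under $\pi$. Its second moment is at most $\mathrm{err}(y_A)/(\gamma(\ell-k))$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E_\pi Z^2\le\Big(\sum_k\sqrt{\frac{2e_k}{\gamma(\ell-k)}}\Big)^2\lesssim\sum_ke_k .$$

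When $b_i=1$, Assumption 2 forces a prediction error of norm at least $\gamma/2$ at $X_{V\setminus i}$. So $\beta\le8e_{\ell-1}/\gamma^2$. Finally, $\mathbb E_\pi(\sqrt f-\sqrt{\hat f})^2\le\mathrm{KL}(P\|\hat P)$ and $\eta\ge h$. Altogether,

$$\mathsf a\lesssim\frac1h\Big(\sum_ke_k+\ell e_{\ell-1}+\mathrm{KL}(P\|\hat P)\Big)+\ell e^{-L}.$$

Summing over blocks with Lemma 3 proves the claim. ∎

### E.6 Proof of Lemma 6

By Lemma 4,

$$\mathsf c\le1+J(m+2\ell\,\mathbb E\iota)+\ell\big(\eta+3J\,\mathrm{TV}(\hat P,\pi)/\gamma\big),\tag{11}$$

where $\iota$ is averaged over $y\sim\pi$ and the sets $A_i$. In particular, $\mathsf c\lesssim\ell$.

Write $D=\mathrm{KL}(P\|\pi)$. We have $\mathrm{TV}(\hat P,\pi)^2\le2\,\mathrm{KL}(P\|\hat P)+2D$, and there are at most $d/\ell$ blocks. By Cauchy–Schwarz and Lemma 3,

$$\langle\mathrm{TV}(\hat P,\pi)\rangle\lesssim\sqrt d .$$

Next, $\mathbb E\iota\le\eta+\mathbb E_\pi\min\{1,m\Psi\}$. Apply (2) and use $m/H\lesssim1$:

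$$\mathbb E\iota\lesssim h+D+\sum_k\Big(\mathbb E_{|A|=k}\mathbb E_P|\hat u|+\frac{\hat w_k}h\Big),\qquad\hat w_k:=\mathbb E_{|A|=k}\mathbb E_P\,\hat v .$$

Since $\hat w_k\le2w_k+4e_k$, Lemma 3 gives $\langle\hat w_k\rangle\le16$.

Given $y_A=z$, under $\pi$ the variable $\hat u$ is an average of independent centered terms. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\hat v(z)/(\gamma^2(\ell-k))$. Applying (3) to a multiple of $|\hat u|$ and optimizing gives

$$\mathbb E_P\big[|\hat u|\,\big|\,z\big]\le\sqrt{\frac{2\hat v(z)\big(\log2+\mathrm{KL}(P(\cdot|z)\|\pi(\cdot|z))\big)}{\gamma^2(\ell-k)}} .$$

The conditional divergence has $P$-mean at most $D$. By Cauchy–Schwarz and $\ell^2\le d$,

$$\Big\langle\sum_k\mathbb E_{|A|=k}\mathbb E_P|\hat u|\Big\rangle\lesssim\sum_k\sqrt{\frac{\langle\hat w_k\rangle\langle1+D\rangle}{\ell-k}}\lesssim\sqrt\ell\,\sqrt{d/\ell}=\sqrt d .$$

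Thus $\langle\mathbb E\iota\rangle\lesssim dh/\ell+\sqrt d+\ell/h$, and (11) gives

$$\langle\mathsf c\rangle\lesssim dh+\ell\sqrt d+\ell^2/h .$$

Since $\ell=h^{-4}$ and $h\ge d^{-1/10}$, each of the last two terms is at most $dh$. ∎
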